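\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[sort]{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pty}{\mathrm{par}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sdel}{S^{\mathrm{del}}}
\newcommand{\Sflip}{S^{\mathrm{flip}}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}[lemma]{Claim}

\begin{document}
\title{Worst-Case Graph Reconstruction from Noisy Traces:
A Transition at One Error per Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many unlabeled noisy copies, or ``traces'', are needed to reconstruct a worst-case graph on $n$ vertices? Suppose that a trace keeps all vertices and either deletes each edge with probability $q\le 1/2$ or flips each vertex pair with probability $q\le 1/3$. We prove that the answer is $(1+qn)^{\Theta(n)}$ for all $q\ge n^{-2}\log n$, and that it is $(qn)^{(1+o(1))n}$ when $q\to0$ and $qn\to\infty$. For connected graphs of maximum degree at most $\Delta$ under edge deletion, the governing parameter is $d=q\Delta$. If $1\ll\Delta\ll n$, $q\to0$ and $dn\to\infty$, the answer is $e^{(1/2+o(1))dn}$ when $d\to0$, which is the cost of waiting for a noiseless trace, and $d^{(1+o(1))n}$ when $d\to\infty$. McGregor and Sengupta conjectured that waiting is essentially optimal at deletion rate $1/2$. This is false at that rate, but it becomes true when there are $O(1)$ deletions per vertex.
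\end{abstract}

\section{Introduction}\label{sec:intro}

An unknown graph is observed only through independent noisy copies from which the vertex names have been erased. McGregor and Sengupta \cite{MS24} proposed the following model for this situation.

\begin{definition}[Traces]
A \emph{trace} of an $n$-vertex graph $G$ at \emph{noise rate} $q$ is obtained by keeping each vertex independently with probability $p_v$ and applying one of two operations to the induced subgraph.
\begin{enumerate}
\item \emph{Edge Deletion}: every edge is removed independently with probability $q$.
\item \emph{Edge Flip}: every pair switches between edge and non-edge independently with probability $q$.
\end{enumerate}
Only the isomorphism type of the result is observed.
\end{definition}

In the notation of \cite{MS24}, $q$ is $1-p_e$ or $f_e$. We take $p_v=1$ unless we say otherwise. The \emph{sample complexity} of a class of $n$-vertex graphs is the least number of traces from which some algorithm, knowing the class and the parameters, recovers each member up to isomorphism with probability at least $2/3$. We write $\Sdel(n,q)$ and $\Sflip(n,q)$ for the class of all graphs in the two models. We write $S_\Delta(n,q)$ for connected graphs of maximum degree at most $\Delta$ in the deletion model.

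At constant noise, a random graph needs only $O(\log n)$ traces \cite{MS22,MS24}. Much less is known about the worst case. Under edge deletion one can always wait for a trace in which nothing was deleted. For a graph with $m$ edges this takes about $(1-q)^{-m}$ traces. For $q=1/2$, McGregor and Sengupta \cite{MS24} proved a lower bound of $\exp(\Omega(n))$ and conjectured $\exp(\Omega(n^2))$, which would mean that waiting is optimal up to a constant in the exponent. The question behind their conjecture makes sense at every noise rate: when are noisy traces more useful than the rare noiseless one?

For strings, worst-case trace reconstruction is now known to need only quasipolynomially many traces \cite{BVW26}. For graphs, recent work has studied the recovery of degree sequences under vertex deletion \cite{GGY26}. Our question is also related to two older ones. In edge reconstruction, M\"uller \cite{Muller77} showed that a graph with more than $n\log_2 n$ edges is determined by its edge-deleted subgraphs. In noisy population recovery \cite{WY16,LZ15,DST16}, one learns a distribution on $M$ strings from noisy samples, and $\mathrm{poly}(M)$ samples suffice at constant noise \cite{DST16}. An unlabeled graph is a distribution on at most $n!$ strings, so these methods lead to upper bounds of the form $n^{O(n)}$.

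\subsection{Our Results}

We determine the order of the exponent from nearly noiseless traces up to constant noise.

\begin{theorem}[Arbitrary Graphs]\label{thm:all}
Let $S=\Sdel(n,q)$ with $q\le1/2$, or $S=\Sflip(n,q)$ with $q\le 1/3$. If $q\ge n^{-2}\log n$, then
\[
\log S=\Theta\big(n\log(1+qn)\big).
\]
If $q\to0$ and $qn\to\infty$, then $S=(qn)^{(1+o(1))n}$.
\end{theorem}

Thus the exponent $\Theta(qn^2)$ of the waiting bound is correct for $q=O(1/n)$ and for no larger rate. At $q=1/2$ the sample complexity is $\exp(\Theta(n\log n))$, which disproves the conjecture of \cite{MS24}. The main content of the theorem is at vanishing noise. For example, at $q=(\log n)/n$ both waiting and population recovery give $\exp(O(n\log n))$, whereas the truth is $\exp((1+o(1))n\log\log n)$.

The next theorem shows that what matters is the number of errors per vertex. It also gives the leading constant on both sides of the transition.

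\begin{theorem}[Graphs of Given Degree]\label{thm:deg}
There is a constant $\Delta_0$ with the following property. Let $\Delta_0\le\Delta<n$, $q\le1/2$ and $d=q\Delta$, and suppose that $dn\to\infty$. Then $\log S_\Delta(n,q)=\Theta(n\log(1+d))$. Moreover:
\begin{enumerate}
\item if $d\to0$, $\Delta\to\infty$ and $\Delta=o(n)$, then
\[\log S_\Delta(n,q)=(1/2+o(1))\,dn;\]
\item if $d\to\infty$ and $q\to0$, then
\[\log S_\Delta(n,q)=(1+o(1))\,n\log d.\]
\end{enumerate}
\end{theorem}

In the first regime, no algorithm improves even the constant in the exponent of the waiting bound. The sharp results above the transition extend to every $p_v\in(0,1]$. Under the same assumptions on $q$ and $\Delta$, the sample complexities become $(qn/p_v)^{(1+o(1))n}$ and $(d/p_v)^{(1+o(1))n}$.

For the upper bounds, we condition on a \emph{noisier} copy of the trace. This leaves a list of about $d^{\,n}$ plausible labeled graphs, all close to one another, and the noise can be inverted on that list at a cost roughly linear in its length. The inversion adapts partial identification \cite{WY16} and M\"obius inversion on a down-closed family \cite{LZ15,DST16}. We bound the list by a coordinatewise entropy argument in the style of Wyner and Ziv \cite{WZ73}, and by a tensorized two-point inequality in the style of Bonami \cite{Bonami70}. See \cite{PS19} for related inequalities on small sets.

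For the lower bounds, we hide one parity bit in many gadgets, as Cai, F\"urer and Immerman do \cite{CFI92}. Each gadget stores the sign of an ordering of $r$ objects of consecutive sizes. That device is due to Ivanov \cite{Ivanov26}, who used it to construct graphs sharing most of their vertex-deleted subgraphs. Our objects are sets of missing edges, which noise can imitate.

\section{Preliminaries}\label{sec:prelim}

\subsubsection{Notation and Conventions}
Logarithms are natural, $H(\cdot)$ is entropy, $N=\binom n2$, and $n$ is sufficiently large. We identify a graph on $[n]$ with its edge set and with a point of $\{0,1\}^N$, and write $\dist$ for Hamming distance. A \emph{copy} of $G$ is a graph on $[n]$ isomorphic to $G$. We fix $q_0=2^{-13}$. Proofs not given in the main text are in the appendices.

\subsubsection{Separation}
An \emph{experiment} consists of a random sign $\sigma$ and an observation $Y$. Its \emph{separation} is
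\[
\sep=\E\big[\E[\sigma\mid Y]^2\big].
\]
Randomly processing $Y$ cannot increase the separation. By Cauchy--Schwarz, every test function $g$ satisfies
\begin{equation}\label{eq:test}
\sep\ge \E[\sigma g(Y)]^2/\E[g(Y)^2].
\end{equation}
Suppose that $Y'$ is produced from $Y$ by further noise, and let $\sep(y')$ be the separation of the experiment conditioned on $Y'=y'$. Since $\E[\sigma\mid Y,Y']=\E[\sigma\mid Y]$, we have
\begin{equation}\label{eq:cond}
\sep=\E[\sep(Y')].
\end{equation}

For nonisomorphic graphs $G_+$ and $G_-$, let $\sep(G_+,G_-)$ be the separation when $\sigma$ is uniform and $Y$ is a trace of $G_\sigma$. When $p_v=1$, it is equivalent to let $X$ be a uniformly random labeling of $G_\sigma$ and to let $Y\in\{0,1\}^N$ be the noisy version of $X$.

\begin{lemma}\label{lem:samples}
Let $s$ be the least separation between two nonisomorphic members of a class of $n$-vertex graphs. The sample complexity of the class is at least $1/(18s)$. Maximum likelihood succeeds with $\lceil 2n^2/s\rceil$ traces.
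\end{lemma}

An experiment has \emph{contrast} $\kappa$ if it has the following form. The sign $\sigma$ is a function of a random $X\in\{0,1\}^N$. The bits $Y_i$ are independent given $X$, and the law of $Y_i$ depends only on $X_i$. Finally, for every nonconstant $X_i$,
\[
\big|\Pr[Y_i=1\mid X_i=1]-\Pr[Y_i=1\mid X_i=0]\big|\ge\kappa .
\]

\begin{lemma}[Inverting the Noise]\label{lem:invert}
Consider an experiment with contrast $1/4$ in which $X$ has law $\pi$.
\begin{enumerate}
\item If every atom of $\pi$ has mass at least $1/M$, then $\sep\ge M^{-6}$.
\item Let $x^*$ be an atom, and let $\cT$ be a set of atoms within distance $R$ of $x^*$. If
\[\textstyle\sum_{z\notin\cT}\pi(z)\,3^{\dist(z,x^*)}\le 1/4,\]
then $\sep\ge 2^{-8R-3}/|\cT|$.
\end{enumerate}
\end{lemma}

The first power of $|\cT|$ in the second part is the source of our sharp constants.

\subsubsection{Parameter Ranges}
An observer can add noise, so each sample complexity is nondecreasing in $q$ for $q\le 1/2$. Inserting each missing pair of a deletion trace with probability $q/(1+q)$ produces a flip trace of rate $q/(1+q)$. Hence
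\begin{equation}\label{eq:compare}
S_{n-1}(n,q)\le\Sdel(n,q)\le\Sflip\Big(n,\frac q{1+q}\Big).
\end{equation}
For Theorem~\ref{thm:all} it is therefore enough to prove upper bounds for flips and lower bounds for deletions.

\section{Reconstructing Connected Graphs:\\ Edge Deletion Model}\label{sec:del}

First suppose that $d\le1$. A graph of maximum degree $\Delta$ has at most $n\Delta/2$ edges. Among $\lceil 2(1-q)^{-n\Delta/2}\rceil$ traces, one with the most edges is noiseless with probability at least $1-e^{-2}$. Thus
\begin{equation}\label{eq:wait}
\log S_\Delta(n,q)\le(1/2+O(q))\,dn+O(1).
\end{equation}
For larger $d$ we use the following bound.

\begin{theorem}\label{thm:delupper}
Let $G_+$ and $G_-$ be nonisomorphic connected graphs of maximum degree at most $\Delta$, and let $\sep=\sep(G_+,G_-)$ in the deletion model. If $q\le1/2$, then $\log(1/\sep)=O(n\log\Delta)$. If $1/\Delta\le q\le q_0$, then
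\[
\log\frac1\sep\le n\log(q\Delta)+O\Big(\frac{n\log\Delta}{\log(1/q)}\Big).
\]
\end{theorem}

Observe that
\begin{equation}\label{eq:error}
\frac{n\log\Delta}{\log(1/q)}=n+\frac{n\log d}{\log(1/q)} .
\end{equation}
This is $O(n\log(1+d))$ for $d\ge1$, and it is $o(n\log d)$ when $d\to\infty$ and $q\to0$. For $q>q_0$ we have $\log\Delta=O(\log(1+d))$. So Theorem~\ref{thm:delupper}, Lemma~\ref{lem:samples} and \eqref{eq:wait} give all the upper bounds in Theorem~\ref{thm:deg}.

The idea of the proof is as follows. A connected graph on $[n]$ lies in at most $n\Delta^{n-1}$ copies of $G_+$. The next lemma shows that seeing all but an $O(q)$ fraction of the edges shortens this list from roughly $\Delta^n$ to roughly $(q\Delta)^n$.

\begin{lemma}\label{lem:entropy}
Let $1/\Delta\le u\le1/4$. Let $X$ be a random subset of a finite set, and obtain $Y$ by deleting each element of $X$ independently with probability $u$. Then
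\[
H(X\mid Y)\le\Big(\frac{\log(u\Delta)}{\log\Delta}+\frac{O(1)}{\log(1/u)}\Big)H(X)+\frac{\E|X|}{\Delta}.
\]
\end{lemma}

\subsection{Analysis}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:delupper}]
If the two graphs have different numbers of edges, then \eqref{eq:test} with $g(Y)=|Y|$ gives $\sep=\Omega(n^{-4})$. So assume that the numbers agree. Then, given a labeled trace at any deletion rate, all labelings of $G_+$ and $G_-$ that contain it are equally likely. If the trace is connected, there are at most $M=2n\Delta^{n-1}$ such labelings, as one sees by embedding a spanning tree one vertex at a time.

Give each edge of $X$ an independent uniform mark in $[0,1]$, and let $Y_t$ consist of the edges whose mark exceeds $t$. Then $Y=Y_q$, and for $t'>t$ the graph $Y_{t'}$ is produced from $Y_t$ by further noise.

For the first bound take $Y'=Y_{3/4}$. It is connected with probability at least $4^{-n}$. Given $Y'$, an edge of $X\setminus Y'$ lies in $Y$ with probability at least $1/3$, while a non-edge of $X$ never does. By \eqref{eq:cond} and the first part of Lemma~\ref{lem:invert}, $\sep\ge4^{-n}M^{-6}$.

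For the second bound take $Y'=Y_{2q}$. The conditioned experiments now have contrast $1/2$. Assume without loss of generality that $G_+$ has at least as many copies as $G_-$, and let $K(y')$ be the number of copies of $G_+$ that contain $y'$.

With probability at least $2^{-n}$, we have $\sigma=+1$ and $Y_{1/2}$ is connected. Condition on $\sigma=+1$ and on a connected value of $Y_{1/2}$. Then $H(X)\le\log M$, and each edge of $X\setminus Y_{1/2}$ is missing from $Y'$ independently with probability $4q$. Given $Y'$ as well, $X$ is uniform on $K(Y')$ copies. Lemma~\ref{lem:entropy}, applied to $X\setminus Y_{1/2}$, therefore gives $\E\log K(Y')\le h$ for some
\[
h=n\log(q\Delta)+O\big(n\log\Delta/\log(1/q)\big).
\]
By Markov's inequality, $K(Y')\le e^{h+1}$ with probability at least $1/(h+1)$.

Let $z$ be a copy of either graph that contains $Y_{1/2}$ and has $\dist(z,X)>R$. Then $|X\setminus z|>R/2$, so $z$ contains $Y'$ with probability at most $(4q)^{R/2}$. Choose an integer $R=O(n\log\Delta/\log(1/q))$ such that $M(4q)^{R/2}\le1/(2h+2)$.

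Call $y'$ \emph{good} if $K(y')\le e^{h+1}$ and all copies of either graph that contain $y'$ lie within distance $R$ of one such copy. We have shown that, in the unconditioned experiment,
\[
\Pr[Y'\text{ is good}]\ge 2^{-n}/(2h+2).
\]

Fix a good $y'$. If $\Pr[\sigma=+1\mid y']<1/3$, then \eqref{eq:test} with $g=1$ gives $\sep(y')\ge1/9$. Otherwise at most $2K(y')$ copies of $G_-$ contain $y'$, because each has posterior mass at least that of a copy of $G_+$. We then apply the second part of Lemma~\ref{lem:invert} with $\cT$ equal to the whole support. In both cases
\[
\sep(y')\ge 2^{-8R-3}/(3e^{h+1}).
\]
The theorem follows from \eqref{eq:cond}, since by \eqref{eq:error} the error term absorbs $O(n)$.
\end{IEEEproof}

\section{Reconstructing Arbitrary Graphs:\\ Edge Flip Model}\label{sec:flip}

Under edge flips every copy is consistent with every trace, so there is no exact list. We instead measure the effective size of a posterior $\pi$ by $(\sum_z\sqrt{\pi(z)})^2$. The following inequality replaces Lemma~\ref{lem:entropy}.

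\begin{lemma}\label{lem:smallset}
Let $1/n\le q\le q_0$ and $\theta=\sqrt{8q}$. Every distribution $\mu$ on at most $n^n$ points of $\{0,1\}^N$ satisfies
\[
\sum_{x,z}\sqrt{\mu(x)\mu(z)}\;\theta^{\dist(x,z)}\le(200qn)^n .
\]
\end{lemma}

\begin{theorem}\label{thm:flipupper}
Let $G_+$ and $G_-$ be any nonisomorphic $n$-vertex graphs, and let $\sep=\sep(G_+,G_-)$ in the flip model. If $q\le1/3$, then $\log(1/\sep)=O(\min\{qn^2,n\log n\})$. If $1/n\le q\le q_0$, then
\[
\log\frac1\sep\le n\log(qn)+O\Big(\frac{n\log n}{\log(1/q)}\Big).
\]
\end{theorem}

\begin{IEEEproof}
The inverse of the one-bit flip channel has $\ell_1$ operator norm $1/(1-2q)$. The two laws of $X$ have disjoint supports, so the two laws of $Y$ are at total variation distance at least $(1-2q)^N$. That distance equals $\E|\E[\sigma\mid Y]|$, and hence $\sep\ge(1-2q)^{2N}$.

Let $\mu$ be the law of $X$. Each of its atoms has mass at least $1/M$, where $M=2\cdot n!\le n^n$. The contrast is at least $1/3$, so Lemma~\ref{lem:invert} gives $\sep\ge M^{-6}$. This proves the first assertion.

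Now let $1/n\le q\le q_0$, and obtain $Y'$ by flipping $Y$ again at rate $q$. Given $Y'=y'$, the event $Y_i\ne y_i'$ has probability $1/2$ if $X_i\neq y_i'$, and probability $q^2/(q^2+(1-q)^2)$ otherwise. So the conditioned experiments have contrast $1/4$.

Write $P(x,y')$ for the joint law of $(X,Y')$ and $\pi_{y'}$ for the posterior of $X$. The flip rate from $X$ to $Y'$ is at most $2q$, so
\begin{equation}\label{eq:bhat}
\sum_{y'}\sqrt{P(x,y')P(z,y')}\le\sqrt{\mu(x)\mu(z)}\;\theta^{\dist(x,z)}.
\end{equation}
Summing over $x$ and $z$ and using Lemma~\ref{lem:smallset} gives
\[
\E\Big[\Big(\sum_z\sqrt{\pi_{Y'}(z)}\Big)^2\Big]\le \Lambda:=(200qn)^n .
\]

Next, $\Pr[Y'=y']\ge\sqrt{P(x,y')P(z,y')}$, and therefore $P(x,y')\pi_{y'}(z)\le\sqrt{P(x,y')P(z,y')}$. We also have $3\theta\le q^{1/4}$ and $(\sum_x\sqrt{\mu(x)})^2\le M$. So \eqref{eq:bhat} gives
\[
\E\sum_{z:\,\dist(z,X)>R}\pi_{Y'}(z)\,3^{\dist(z,X)}\le Mq^{R/4}\le\frac1{32}
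\]
for $R=\lceil4\log(32M)/\log(1/q)\rceil$.

Apply Markov's inequality to both expectations. With probability at least $1/2$, the posterior $\pi=\pi_{Y'}$ has an atom $x^*$ such that
\begin{gather*}
\textstyle\sum_z\sqrt{\pi(z)}\le2\sqrt \Lambda,\\
\textstyle\sum_{z:\,\dist(z,x^*)>R}\pi(z)\,3^{\dist(z,x^*)}\le1/8 .
\end{gather*}
Set $\eta=3^{-R}/(16\sqrt \Lambda)$, and let $\cT$ consist of the atoms $z$ within distance $R$ of $x^*$ that have $\sqrt{\pi(z)}\ge\eta$. Then $|\cT|\le 2\sqrt\Lambda/\eta=32\cdot3^R\Lambda$. The other atoms within distance $R$ have total mass at most $2\eta\sqrt \Lambda=3^{-R}/8$. Thus the second part of Lemma~\ref{lem:invert} applies, and $\sep(Y')\ge e^{-O(R)}/\Lambda$. The theorem follows from \eqref{eq:cond}.
\end{IEEEproof}

Together with Lemma~\ref{lem:samples}, \eqref{eq:compare}, and \eqref{eq:error} with $n$ in place of $\Delta$, this proves the upper bounds in Theorem~\ref{thm:all}. The assumption $qn^2\ge\log n$ absorbs the factor $n^2$ in Lemma~\ref{lem:samples}.

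If $p_v<1$, a trace keeps all vertices with probability $p_v^n$, and the observer can see when this happens. So in either model the separation is at least $p_v^n$ times its value at $p_v=1$.

\section{Lower Bounds}\label{sec:lower}

This section concerns the deletion model. Our two constructions share a frame that records the product of the signs of $k$ permutations.

\subsection{A Parity Frame}

Fix $r\ge2$ and $k\ge1$. The frame has \emph{links} $x_g^c$ for $0\le g\le k$ and $c\in\mathbb Z_2$. The links $x_0^0$ and $x_k^0$ are the \emph{terminals}. Each \emph{gadget} $g\in[k]$ has $r$ \emph{ports}, numbered $1,\dots,r$.

For each gadget $g$, each permutation $\tau$ of $[r]$ and each $c\in\mathbb Z_2$, add a \emph{selector} adjacent to $x_{g-1}^c$ and $x_g^{c+\pty(\tau)}$, where $\pty(\tau)\in\mathbb Z_2$ is the parity of $\tau$. From this selector hang a path of $r$ \emph{pointers}, and join the $i$th pointer to port $\tau(i)$ of gadget $g$. Finally, mark terminals, other links, selectors, pointers and ports with $2$, $3$, $4$, $5$ and $6$ pendant leaves, respectively. The frame is connected. For some constant $C_r$, it has at most $C_rk$ vertices and all its degrees are less than $C_r$.

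A \emph{bulk} is a graph on the ports and some new vertices. It comes with a family of sets of bulk edges, called \emph{defect sets}. Each defect set $X$ gives the ports of every gadget distinct \emph{ranks} $1,\dots,r$. If $\tau_g(i)$ is the port of rank $i$ in gadget $g$, we put $s(X)=\prod_g(-1)^{\pty(\tau_g)}$.

Let $G_X$ be the union of the frame and the bulk with the edges of $X$ removed. We pad it to $n$ vertices by hanging a path of at least two vertices from $x_0^0$. In both constructions $G_X$ is connected and has no bulk vertex of degree one. So the type of every frame vertex can be read from its leaves.

\begin{lemma}\label{lem:frame}
Suppose that:
\begin{enumerate}
\item every isomorphism between two graphs $G_X$ and $G_{X'}$ preserves the ranks of ports;
\item for all $X$ and $X'$, some automorphism of the bulk carries $X$ to $X'$ and sends each port to the port of the same gadget with the corresponding rank.
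\end{enumerate}
Then $G_X\cong G_{X'}$ if and only if $s(X)=s(X')$.
\end{lemma}

Call the two isomorphism types $G_+$ and $G_-$. We choose $X$ uniformly, which makes $\sigma=s(X)$ uniform, and show the observer the \emph{labeled} trace of $G_X$. This can only increase the separation. The only informative part of that trace is the set $Z$ of missing bulk edges. We have $Z=X\cup W$, where $W$ contains each bulk edge independently with probability $q$.

\subsection{Few Errors per Vertex}

\begin{proposition}\label{prop:low}
For every $\varepsilon\in(0,1/2]$ there are $\delta>0$ and an integer $w_0$ with the following property. Let $w$ be a positive multiple of $w_0$, let $j$ be a positive integer with $2jw\le(1-\varepsilon)n$, and let $qw\le\delta$. Then there are nonisomorphic connected $n$-vertex graphs of maximum degree at most $w+1$ with
\[
\sep(G_+,G_-)\le\exp\big(-(1-\varepsilon)\,qjw^2\big).
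\]
\end{proposition}

\begin{IEEEproof}
Take $r$ large in terms of $\varepsilon$, an integer $b\ge\max\{r^2,C_r/\varepsilon\}$, and $w_0=rb$. Start with $j$ disjoint copies of $K_{w,w}$, and call their edge set $E$. Split each left side into \emph{classes} of size $b$, and group these into gadgets of $r$ classes each. Join every class completely to its own port. Then $k=jw/(rb)$, and the frame has at most $\varepsilon n/2$ vertices.

A defect set is a matching $X\subseteq E$ that covers, in every gadget, exactly $0,1,\dots,r-1$ vertices of the $r$ classes in some order. A port has rank $i$ if $i-1$ vertices of its class are covered. Covered class vertices have degree $w$ and the others have degree $w+1$, which gives the first condition of Lemma~\ref{lem:frame}. The second follows by permuting the classes of each gadget, the vertices of each class, and the vertices of each right side. Edges outside $E$ carry no information, so we take $W,Z\subseteq E$.

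All defect sets have the same size, so given $Z$ the set $X$ is uniform among the defect sets contained in $Z$. Call a gadget \emph{blind} if all edges of $Z$ that meet its classes are isolated edges of $Z$, and two of its classes meet equally many of them. In that case fix a bijection between the edges of $Z$ at those two classes. Exchanging edges along this bijection is an involution on the defect sets contained in $Z$, and it reverses $s(X)$. Therefore
\[
\sep(G_+,G_-)\le\Pr[\text{no gadget is blind}].
\]

To bound this probability, fix $X$ and regard $W$ as a random subset of $E\setminus X$. Call an edge of $E\setminus X$ \emph{bad} if it shares a vertex with $X$ or meets a class of rank $r$. Since $|X|\le jwr/(2b)$, there are at most $2w|X|+jw^2/r\le 2jw^2/r$ bad edges.

The \emph{zone} of an edge consists of its right endpoint, the classes of its gadget, and the right endpoints of that gadget's defects. Two edges \emph{interfere} if their zones intersect. Each edge interferes with at most $D=3rbw$ others. If an edge of $W$ is not bad and interferes with no other edge of $W$, then its gadget is blind.

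So if no gadget is blind, every component of $W$ under interference is a single bad edge or has size at least two. Counting plane spanning trees shows that at most $jw^2(4D)^{t-1}$ connected sets have size $t$. Put $\rho=q/(1-q)\le2q$. A given $W$ has probability $(1-q)^{|E\setminus X|}\rho^{|W|}$. Summing over all collections of permitted components bounds the probability that no gadget is blind by
\[
(1-q)^{|E\setminus X|}\exp\Big(\rho jw^2\Big(\frac2r+\sum_{t\ge2}(4D\rho)^{t-1}\Big)\Big).
\]
Choose $\delta$ so that $4D\rho\le1/r$. Since $|E\setminus X|\ge(1-1/r)jw^2$, the bound is $\exp(-(1-O(1/r))qjw^2)$.
\end{IEEEproof}

\subsection{Many Errors per Vertex}

When $d$ is large, we use long paths as defects and hide them among the many paths formed by the noise. Small subgraphs will carry no information about the sign. Graphs with a property of that kind were first constructed by N\'ydl \cite{Nydl92}.

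\begin{proposition}\label{prop:high}
For every $\varepsilon>0$ there is a $d_0$ with the following property. If $\Delta<n$, $q\le 1/2$, $d=q\Delta\ge d_0$ and $p_v\in(0,1]$, then there are nonisomorphic connected $n$-vertex graphs of maximum degree at most $\Delta$ with
\[
\sep(G_+,G_-)\le(d/p_v)^{-(1-\varepsilon)n}.
\]
\end{proposition}

\begin{IEEEproof}
Take $r\ge10$ large in terms of $\varepsilon$, and $d_0$ large in terms of $r$. Set
\begin{align*}
k&=\lceil2n/\Delta\rceil, & w&=\lfloor(1-1/r)n/k\rfloor,\\
a&=\lfloor w/r^2\rfloor, & \ell&=\lfloor w/r\rfloor-r-4a .
\end{align*}
Then $\Delta/4\le w\le\Delta/2$, $kw\ge(1-2/r)n$, and the frame has at most $n/(2r)$ vertices. Also $a\le\ell$ and
\begin{equation}\label{eq:lengths}
(r-1)\ell-ra\ge(1-7/r)w .
\end{equation}

For each gadget, the bulk has a clique on $w$ new vertices, joined completely to the gadget's ports. In each gadget, a defect set consists of $r$ vertex-disjoint paths that start at the ports and have $\ell+1,\dots,\ell+r$ edges in some order. The port whose path has $\ell+i$ edges has rank $i$.

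Each clique remains a component of the subgraph of $G_X$ induced on the unmarked vertices. A port of rank $i$ has a unique non-neighbor in its clique, and that vertex lies on a maximal path of non-edges of the clique with $\ell+i$ vertices. This gives the first condition of Lemma~\ref{lem:frame}. The second is immediate.

The gadgets are independent and $\sigma$ is the product of their signs. Hence the separation of the labeled experiment is the product of the separations of the gadgets. From now on $X$, $W$, $Z$ and $s$ refer to one gadget, whose clique is $V$. First let $p_v=1$.

Given $X$, the law of $Z$ has density $L_X(Z)=q^{-|X|}\mathbf 1[X\subseteq Z]$ with respect to the law of $W$. Put $L=\E_XL_X$ and $\widetilde L=\E_X[s(X)L_X]$. Then $\E[s(X)\mid Z]=\widetilde L(Z)/L(Z)$. For every $L_0>0$, the separation of the gadget is therefore at most
\begin{equation}\label{eq:split}
\Pr[L(Z)<L_0]+\E[\widetilde L(W)^2]/L_0 .
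\end{equation}

\begin{claim}\label{clm:moments}
Every set $F$ of bulk edges of the gadget satisfies $\Pr[F\subseteq X]\le(2e)^ww^{-|F|}$. If $|F|<(r-1)\ell$, then $\E[s(X)\mathbf 1[F\subseteq X]]=0$.
\end{claim}

We have
\[
\E[L_X(W)L_{X'}(W)]=q^{-|X\cap X'|}=\!\!\sum_{F\subseteq X\cap X'}\!\!(1/q-1)^{|F|}.
\]
Also $\sum_F\Pr[F\subseteq X]=2^{|X|}\le2^w$. So the claim gives
\begin{align*}
\E[\widetilde L(W)^2]&=\sum_F(1/q-1)^{|F|}\,\E\big[s(X)\mathbf 1[F\subseteq X]\big]^2\\
&\le(4e)^w(qw)^{-(r-1)\ell}.
\end{align*}

\begin{claim}\label{clm:tail}
Suppose that $W$ has at least $qa^2/2$ edges between every two disjoint $a$-subsets of $V$. Then, for every $X$,
\[
L(X\cup W)\ge L_0:=(qw)^{-ra}(8r^4)^{-w}/(2\cdot r!).
\]
\end{claim}

By the Chernoff bound, the hypothesis fails with probability at most $4^we^{-qa^2/8}$. This is at most $(qw)^{-w}$ when $d_0$ is large. By \eqref{eq:lengths}, the quantity \eqref{eq:split} is then at most $(qw)^{-(1-8/r)w}$.

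Now let $p_v$ be arbitrary. We help the observer by keeping all frame vertices and revealing which vertices of $V$ survive. A subset of $X$ has at most as many edges as it has vertices in $V$. If fewer than $(r-1)\ell$ vertices survive, Claim~\ref{clm:moments} therefore shows that the visible part of $X$ is independent of $s(X)$. The opposite event has probability at most $2^wp_v^{(r-1)\ell}$, and on it the bound for $p_v=1$ still applies. So each gadget has separation at most $(qw/p_v)^{-(1-9/r)w}$. Multiplying over the $k$ gadgets and using $qw\ge d/4$ completes the proof.
\end{IEEEproof}

\subsection{Completing the Proofs}

Lemma~\ref{lem:samples} turns both propositions into lower bounds on $S_\Delta(n,q)$. Proposition~\ref{prop:high} gives the second regime of Theorem~\ref{thm:deg}, together with its extension to $p_v<1$.

For the first regime, apply Proposition~\ref{prop:low} with $w$ the largest multiple of $w_0$ below $\Delta$ and $j=\lfloor(1-\varepsilon)n/(2w)\rfloor$. Then $qjw^2=(1-\varepsilon-o(1))dn/2$, and $\varepsilon$ is arbitrary.

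For the order of magnitude, fix $\varepsilon=1/2$ and $\Delta_0=8w_0$. If $d\le\delta$, let $w$ be the largest multiple of $w_0$ not exceeding $\min\{\Delta-1,n/4\}$, and let $j=\lfloor n/(4w)\rfloor$. This gives $\log S_\Delta=\Omega(dn)$. If $\delta\le d\le d_0$, monotonicity in $q$ gives $\Omega(n)$. If $d\ge d_0$, Proposition~\ref{prop:high} gives $\Omega(n\log d)$. This proves Theorem~\ref{thm:deg}.

Taking $\Delta=n-1$ and using \eqref{eq:compare} and monotonicity gives the lower bounds in Theorem~\ref{thm:all}.

\section{Conclusion}\label{sec:conclusion}

In the ranges we have studied, the worst-case sample complexity is controlled by the number $d$ of errors per vertex. Its logarithm grows like $nd$ below $d=1$ and like $n\log d$ above.

Our arguments do not give the leading constant when $d=\Theta(1)$ or when $q$ is constant. For arbitrary graphs with $n^{-2}\ll q\ll n^{-1}$, Proposition~\ref{prop:low} with $j=1$ and the waiting bound place $\log\Sdel$ between $(1/4-o(1))qn^2$ and $(1/2+o(1))qn^2$, and we have not closed this gap. We have also not treated deletion rates tending to $1$, or tried to bound the running time by the number of traces.

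\appendices

\section{Omitted Proofs from Section \ref{sec:prelim}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:samples}]
Let $P$ and $Q$ be the trace laws of two members of the class, and put $B=\sum_y\sqrt{P(y)Q(y)}$. Then $B=\E\sqrt{1-\E[\sigma\mid Y]^2}$, so
\[
1-\sep\le B\le1-\sep/2 .
\]
Given $t$ traces from $P$, the likelihood of $Q$ reaches that of $P$ with probability at most $B^t$. Hence maximum likelihood errs with probability at most $2^Ne^{-ts/2}$. This is less than $1/3$ for $t\ge2n^2/s$.

Conversely, take a pair with separation $s$. The total variation distance between $P^{\otimes t}$ and $Q^{\otimes t}$ is at most $\sqrt{1-B^{2t}}\le\sqrt{2ts}$. Success on both graphs requires this to be at least $1/3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:invert}]
Discard the coordinates on which $X$ is constant. For $c\in\{0,1\}$ let $p_i^c=\Pr[Y_i=1\mid X_i=c]$. The variable
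\[
(Y_i-p_i^{1-c})/(p_i^c-p_i^{1-c})
\]
has absolute value at most $4$, and its mean given $X$ is $\mathbf 1[X_i=c]$.

For the first part, start with all atoms, of which there are at most $M$. Repeatedly choose a coordinate on which the remaining atoms disagree, and keep the smaller side. After at most $\log_2M$ steps a single atom $x$ remains. Let $g$ be the product of the estimators of $\mathbf 1[X_i=x_i]$ over the chosen coordinates. Then $|g|\le M^2$ and $|\E[\sigma g]|=\pi(x)\ge1/M$. Now apply \eqref{eq:test}.

For the second part, identify each point with the set of coordinates where it differs from $x^*$. Let $\omega_i$ be the estimator of $\mathbf 1[i\in X]$, and put $\omega^A=\prod_{i\in A}\omega_i$. Let $\cD$ be the family of all subsets of members of $\cT$, so that $|\cD|\le2^R|\cT|$. Let $\varphi(z)$ be the value of $\sigma$ at $z$ if $z\in\cT$, and $0$ otherwise. Define
\[
c_A=\sum_{z\subseteq A}(-1)^{|A\setminus z|}\varphi(z),\qquad g=\sum_{A\in\cD}c_A\,\omega^A .
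\]
Then $|c_A|\le2^{|A|}$ and
\[
\E[g\mid X=z]=\sum_{A\in\cD,\ A\subseteq z}c_A .
\]
By M\"obius inversion this equals $\varphi(z)$ for $z\in\cT$. For every $z$ its absolute value is at most $3^{|z|}$. Hence $\E[\sigma g]\ge\pi(\cT)-1/4\ge1/2$.

Given $X=z$, the product $\omega^A\omega^{A'}$ has mean zero unless the symmetric difference of $A$ and $A'$ is contained in $z$. For each $A$ this leaves at most $2^{|z|}$ choices of $A'$. Thus
\[
\E[g^2\mid X=z]\le|\cD|\cdot2^{|z|}\cdot4^R\cdot16^R .
\]
Since $\E2^{|X|}\le2^R+1/4$, we obtain $\E[g^2]\le2^{8R+1}|\cT|$. Apply \eqref{eq:test} again.
\end{IEEEproof}

\section{Omitted Proofs from Sections \ref{sec:del} and \ref{sec:flip}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:entropy}]
Write $X$ and $Y$ as indicator vectors. Then $H(X)=\sum_iH(X_i\mid X_{<i})$ and $H(X\mid Y)\le\sum_iH(X_i\mid X_{<i},Y_i)$. So it suffices to treat a single bit $X$. Let $x=\Pr[X=1]$, $y=1-x$, and $\alpha=\log(u\Delta)/\log\Delta\in[0,1]$. We may assume $0<x<1$.

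If $y\le u$, then
\begin{align*}
H(X\mid Y)&=y\log\Big(1+\frac{xu}y\Big)+xu\log\Big(1+\frac y{xu}\Big)\\
&\le y\log(u/y)+2y\\
&=\alpha y\log\frac1y+(1-\alpha)y\log\frac1{\Delta y}+2y .
\end{align*}
The three terms are at most $\alpha H(X)$, $1/(e\Delta)\le x/\Delta$, and $2H(X)/\log(1/u)$, respectively.

If $u<y\le\sqrt u$, then
\[
H(X\mid Y)\le\Pr[Y=0]\le2y\le4H(X)/\log(1/u).
\]

If $y>\sqrt u$, then $xu\le\sqrt u\,xy\le\sqrt u\,H(X)$. Therefore
\begin{align*}
H(X\mid Y)&\le H(X-Y)\le xu\log\frac e{xu}\\
&\le\big(u+\sqrt u\log(e/u)\big)H(X),
\end{align*}
and the coefficient is $O(1/\log(1/u))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:smallset}]
Put $\alpha=\log(128qn)/\log n\in(0,1)$ and $p=2/(1+\alpha)$. Then $(4\theta)^2=n^{\alpha-1}$, and so $(4\theta)^{p/(p-1)}=1/n$. We first check that
\begin{equation}\label{eq:theta}
2\theta\le\alpha\,2^{-1/(2\alpha)} .
\end{equation}
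If $\alpha\ge1/2$, the right side is at least $1/4$, while $\theta\le1/32$. If $\alpha<1/2$, the left side is at most $n^{-1/4}$. Since $\alpha\ge7/\log_2n$, the right side is at least $n^{-1/14}/\log_2 n$, which is larger for large $n$.

Next we show that, for $0\le t\le1$,
\begin{equation}\label{eq:twopoint}
2\theta t+t^2\le(1+\alpha)t^p+\frac1{2n}.
\end{equation}
If $t^{2-p}>1/2$, then $t^{p-1}\ge2^{-1/(2\alpha)}$. So \eqref{eq:theta} gives $2\theta t\le\alpha t^p$, and also $t^2\le t^p$. Otherwise $t^2\le t^p/2$. In that case either $t^{p-1}\ge4\theta$, which gives $2\theta t\le t^p/2$, or $2\theta t\le\frac12(4\theta)^{p/(p-1)}=1/(2n)$. This proves \eqref{eq:twopoint}.

By \eqref{eq:twopoint} and Bernoulli's inequality,
\[
1+2\theta t+t^2\le\Big(1+\frac1{2n}\Big)(1+t^p)^{2/p}.
\]
Let $J$ be the positive square root of $\left(\begin{smallmatrix}1&\theta\\ \theta&1\end{smallmatrix}\right)$. By homogeneity and symmetry, the last inequality says that $\|J\|_{p\to2}^2\le1+1/(2n)$, with norms taken in counting measure. As $p\le2$, Minkowski's inequality gives $\|J^{\otimes N}\|_{p\to2}\le\|J\|_{p\to2}^N$. H\"older's inequality gives $\|\sqrt\mu\|_p^2\le(n^n)^\alpha=(128qn)^n$. The sum in the lemma is therefore
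\[
\|J^{\otimes N}\sqrt\mu\|_2^2\le e^{n/4}(128qn)^n\le(200qn)^n .
\]
\end{IEEEproof}

\section{Omitted Proofs from Section \ref{sec:lower}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:frame}]
Call a selector \emph{sorted} if, for every $i$, its $i$th pointer is adjacent to a port of rank $i$. Gadget $g$ has exactly two sorted selectors, namely those with permutation $\tau_g$. The links and the sorted selectors induce two disjoint paths. The terminals lie on the same path exactly when $s(X)=1$. Isomorphisms preserve types and ranks, so they preserve $s(X)$.

Conversely, suppose that $s(X)=s(X')$. Put $\gamma_g=\tau_g'\tau_g^{-1}$ and $c_g=\sum_{i\le g}\pty(\gamma_i)$, so that $c_0=c_k=0$. Send $x_g^c$ to $x_g^{c+c_g}$, send port $i$ of gadget $g$ to port $\gamma_g(i)$, and send the selector $(g,\tau,c)$ to $(g,\gamma_g\tau,c+c_{g-1})$. Move pointers and leaves accordingly. This is an automorphism of the frame that fixes both terminals. On the ports it agrees with the automorphism of the bulk given by the second condition. Together they map $G_X$ to $G_{X'}$.
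\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim~\ref{clm:moments}]
View $F$ as a graph on all $r$ ports and the $v$ vertices of $V$ that it touches. For each ranking $\tau$ fix a defect set $X_\tau$ with that ranking. Given $\tau$, the set $X$ is obtained from $X_\tau$ by a uniformly random permutation of $V$. Hence
\[
\Pr[F\subseteq X\mid\tau]=\frac{\mathrm{inj}(F,X_\tau)}{w(w-1)\cdots(w-v+1)},
\]
where $\mathrm{inj}$ counts injective homomorphisms that fix the ports.

If this count is nonzero, $F$ is a union of disjoint paths. Suppose that $c$ of them contain no port. Then $v=|F|+c$ and the count is at most $(2w)^c$. The denominator is at least $(w/e)^v$, and the first assertion follows.

By M\"obius inversion over partitions of the vertices of $F$, the number $\mathrm{inj}(F,X_\tau)$ is a fixed linear combination of port-fixing homomorphism counts from quotients of $F$ to $X_\tau$. Each such count is a product over the components of the quotient. A component with two ports contributes zero for every $\tau$. A component with no port contributes a factor independent of $\tau$. A component with one port contributes a factor that depends only on the rank of that port, and this factor is constant if the component has at most $\ell$ edges.

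Now let $|F|<(r-1)\ell$. In every quotient that contributes, at least two ports lie in components with at most $\ell$ edges. Exchanging their ranks preserves the count and reverses the sign. So the signed average over $\tau$ is zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim~\ref{clm:tail}]
Let $I$ consist of the first $a$ edges of each of the $r$ paths of $X$. Form $W'$ by keeping each edge of $W$ independently with probability $\rho=8r^4/(qw)\le1$. Since $a^2\ge w^2/(2r^4)$, the probability that some two disjoint $a$-subsets of $V$ have no edge of $W'$ between them is at most
\[
4^we^{-\rho qa^2/2}\le(4/e^2)^w\le1/2 .
\]

Suppose that every two such subsets are joined. We show that $I\cup W'$ contains a defect set. Every $U\subseteq V$ contains a path of $W'$ with at least $|U|-2a$ vertices, by the following argument from \cite{BKS12}. Run depth-first search on $U$ until the finished and the unvisited vertices are equally numerous. No edge joins these two sets, so each has fewer than $a$ elements. The remaining vertices form the search stack, which is a path.

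By the choice of $\ell$, the vertices of $V$ not touched by $I$ include disjoint sets $U_1,\dots,U_r$, each of size $\ell+r+3a$. Take a path with at least $\ell+r+a$ vertices in $U_i$. Some edge of $W'$ joins one of its first $a$ vertices to one of the $a$ non-port vertices on the $i$th path of $I$. This gives a path from the $i$th port with at least $\ell+r$ edges, which we truncate to $\ell+i$ edges. The $r$ resulting paths form a defect set.

Let $m=|X|\le w$. Any given defect set in $I\cup W$ has at least $m-ra$ edges outside $I$, so it lies in $I\cup W'$ with probability at most $\rho^{m-ra}$. It follows that $X\cup W$ contains at least $\frac12\rho^{-(m-ra)}$ defect sets. There are at most $r!\,w^m$ defect sets in total, and so
\[
L(X\cup W)\ge\frac{q^{-m}\rho^{-(m-ra)}}{2\cdot r!\,w^m}\ge\frac{(qw)^{-ra}(8r^4)^{-w}}{2\cdot r!}.
\]
\end{IEEEproof}

\end{document}
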